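# Beyond Free Logits: The Exact Threshold and Price of Task-Preserving Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A student can learn how a teacher weighs the incorrect classes without copying the teacher's confidence. Yuan and Tao proved that this conditional knowledge can always be acquired without lowering any correct-class margin, even when full imitation is blocked, at a log-odds price of $D_\infty$. Their separation treats each example's logits as free variables. For a linear head on $N$ examples, this requires $N$ linearly independent feature vectors.

We remove that assumption. For every student whose logits are affine in shared parameters, we determine when imitation is blocked, when conditional transfer is possible, and what it costs. The earlier theorems are the full-rank case. For a linear head with $K$ balanced classes, the fewest features that can support transfer from every teacher is exactly $N-\lfloor (N-1)/(K-1)\rfloor$. For sign-symmetric random features, the probability of such transfer has an exact distribution-free formula, with a sharp threshold at $N-N/(2(K-1))$ features. Both results extend to arbitrary class sizes. When all but a fixed number of features are Gaussian noise, we also obtain the exact limiting price. In the class-symmetric case without informative features, it solves two scalar equations and diverges like the inverse distance to the threshold.

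**Keywords:** knowledge distillation, task preservation, shared parameters, phase transitions, Gaussian comparison.

## 1 Introduction

Knowledge distillation trains a student on a teacher's class probabilities (Hinton et al., 2015). Much of its benefit is attributed to the conditional distribution over incorrect classes (Zhao et al., 2022). Yuan and Tao (2026) studied this signal under the requirement that no margin of the correct class may decrease. They proved that full imitation is blocked exactly when the student gives each incorrect class at most the teacher's probability. The conditional distribution can nevertheless be matched, by raising the correct-class log-odds by the largest log-ratio of teacher to student conditional probabilities.

That construction changes one prediction at a time. A trained student changes weights that all examples share, so the confidence added on one example may damage another. The exact head update of Yuan and Tao avoids this interaction by assuming a feature matrix of full row rank.

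We therefore ask: *When examples share parameters, can the teacher's conditional structure still be learned with every margin intact, and how much more does it cost?*

**The answer depends on the linear dependencies among examples.** Some dependencies can be absorbed by additional confidence, which adds a surcharge to the free-logit price. Others prevent transfer at any price, even though the student can represent the target. We identify which case occurs, locate the boundary, and compute the surcharge.

**Our main contributions are the following.** **The separation without a rank assumption.** Theorems 1 and 2 give necessary and sufficient conditions for blocking and transfer, the minimum price, and a safe path attaining it. They contain Theorems 1 and 2 of Yuan and Tao. **The exact feature requirement.** Theorem 3 replaces full row rank by the optimal dimension, and gives the exact probability of transfer for random features at every sample size. **The limiting price.** Theorem 4 determines the surcharge in high dimensions, allowing unequal classes and informative features. Corollary 1 solves the symmetric case.

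Theorems 1 and 2 follow from linear duality. Most of the work lies in Theorems 3 and 4, which evaluate the resulting criteria.

## 2 Related work

**Conditional distillation.** Zhao et al. (2022) split the teacher loss into target and non-target parts. Yuan and Tao (2026), the closest work, introduced the margin-preserving problem studied here. Their parameter results cover heads of full row rank and small backpropagation steps under a conditioning assumption. The latter guarantee descent of losses, rather than exact transfer with all margins preserved. Phuong and Lampert (2019) analyze linear students without margin constraints.

**Capacity and random cones.** The sign-averaging argument behind Theorem 3 goes back to Wendel (1962) and Cover (1965). We combine it with the region count of Winder (1966) and Zaslavsky (1975). In Gale-dual coordinates, our criterion asks $K$ cones to intersect, as in the conic form of the theorem of Tverberg (1966). Its linear encoding is that of Sarkaria (1992). De Loera and Hogan (2019) bound the probability that random convex hulls intersect, whereas we obtain an exact formula for our conic event. Its parity form resembles the conic Crofton formula; see Amelunxen et al. (2014).

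**Gaussian comparison.** Theorem 4 uses the inequality of Gordon (1985) in the two-sided manner of Stojnic (2013) and Thrampoulidis et al. (2015). The comparison for several independent blocks is due to Dhifallah and Lu (2021) and Akhtiamov et al. (2024). Writing the limit as a program in $L^2$ follows Montanari et al. (2019). What is new here is the reduction of conditional transfer to an intersection of $K$ balls, and the threshold and price that follow.

## 3 What the student can change and what it must keep

**Learning targets.** There are $N$ examples with labels $y_i\in\{1,\dots,K\}$, where $K\ge3$. Let $Y\in\mathbb R^{N\times K}$ be the one-hot label matrix. The student has logits $Z$ and predictions $p_i=\operatorname{softmax}(Z_i)$, and the teacher has positive predictions $t_i$. Their conditional distributions over $j\ne y_i$ are $r_i$ and $q_i$. Full imitation minimizes $L_T=\sum_i\mathrm{KL}(t_i\Vert p_i)$. Conditional learning minimizes $L_{\rm cond}=\sum_i\mathrm{KL}(q_i\Vert r_i)$.

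**Shared parameters.** The student may move to $Z+\Delta$ for any $\Delta$ in a linear space $\mathcal V\subseteq\mathbb R^{N\times K}$. We include in $\mathcal V$ the row shifts $b\mathbf 1^\top$, which change no prediction. This covers linear heads, kernel models and linearized networks. Free logits are the case $\mathcal V^\perp=\{0\}$. For a head on features $X\in\mathbb R^{N\times D}$,
$$\mathcal V=\{XA+b\mathbf 1^\top\},\qquad \mathcal V^\perp=\{W:X^\top W=0,\ W\mathbf 1=0\}.$$
For $W\in\mathcal V^\perp$, let $\varphi(W)=(W_{iy_i})_{i\le N}$ collect its label entries.

**Safe transfer.** A displacement changes the margin against class $j\neq y_i$ by $\Delta M_{ij}=\Delta_{iy_i}-\Delta_{ij}$. We call $\Delta\in\mathcal V$ *safe* if all these changes are nonnegative. A teacher is *transferable* if some safe displacement makes every conditional distribution equal to $q_i$. The student is *universal* if every teacher is transferable.

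The cheapest free-logit transfer is the matrix $\delta$ with entries
$$\delta_{ij}=\log\frac{q_{ij}}{r_{ij}}\quad(j\ne y_i),\qquad \delta_{iy_i}=\max_{j\ne y_i}\delta_{ij}=D_\infty(q_i\Vert r_i).$$
In general $\delta\notin\mathcal V$. Throughout, $a_+=\max(a,0)$ and vector inequalities are coordinatewise.

## 4 When examples share parameters, does the separation survive?

### 4.1 Why sharing changes the blocking condition

Imitation is *blocked* if $\Delta=0$ minimizes $L_T$ over safe displacements. Teacher signals on different examples can now cancel, so blocking can occur even where the student exceeds the teacher on an incorrect class.

**Theorem 1 (Blocking with shared parameters).** *Imitation is blocked if and only if some $W\in\mathcal V^\perp$ satisfies $p_{ij}\le t_{ij}+W_{ij}$ for all $i$ and $j\ne y_i$. Every safe $\Delta$, with new predictions $p_i'$, then obeys*
$$L_T(\Delta)-L_T(0)=\sum_i\mathrm{KL}(p_i\Vert p_i')+\sum_{i,\,j\ne y_i}(t_{ij}+W_{ij}-p_{ij})\Delta M_{ij}\ \ge\ \sum_i\mathrm{KL}(p_i\Vert p_i').\tag{1}$$
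*The test with $W=0$ is exact for all teachers if and only if $\mathcal V^\perp=\{0\}$.*

Thus the free-logit condition remains sufficient for blocking, and any dependency makes it incomplete (Appendix A.1).

### 4.2 Conditional transfer and its full price

**Sharing adds a surcharge to $D_\infty$.** The *price* of a transfer is its mean increase in correct-class log-odds.

**Theorem 2 (Transfer with shared parameters).**

*(i) The minimum price of safe transfer is*
$$\frac1N\sum_iD_\infty(q_i\Vert r_i)+\sigma,\qquad \sigma=\frac1N\sup\{\langle W,\delta\rangle:W\in\mathcal V^\perp,\ \varphi(W)\ge-\mathbf 1\}\in[0,\infty].\tag{2}$$
*The teacher is transferable exactly when $\sigma<\infty$. A straight path then attains (2). Along it, all margins are nondecreasing and each nonzero conditional KL decreases strictly to zero.*

*(ii) The student is universal if and only if*
$$W\in\mathcal V^\perp\ \text{ and }\ \varphi(W)\ge0\quad\Longrightarrow\quad W=0.\tag{3}$$
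*Otherwise some non-transferable teacher satisfies $p_{ij}\le t_{ij}$ for all $i$ and $j\ne y_i$. Its conditional distributions can be taken to differ from the student's on a single example, by an arbitrarily small amount.*

*(iii) Suppose each example's conditional distribution is changed by some element of $\mathcal V$. The safe and unconstrained infima of $L_{\rm cond}$ agree for every teacher if and only if $\operatorname{diag}(c)Y\in\mathcal V$ for some $c>0$.*

For free logits, $\sigma=0$ and we recover the price of Yuan and Tao. Condition (3) involves only $\mathcal V$ and the labels, so universality does not depend on the current logits. Part (iii) also covers students too small to represent the teacher. For instance, if the features span the $K$ class indicators, protection costs no conditional accuracy, however large $N$ is. Appendix A.2 gives the proof.

**A concrete example.** Let $K=N=3$, $y_i=i$, and let the features $x_1,x_2,x_3$ span $\mathbb R^2$. On example 1, use the pair $p_1=(0.90,0.07,0.03)$, $t_1=(0.40,0.25,0.35)$ of Yuan and Tao. Its free-logit cost is $\log(35/18)\approx0.665$. Up to a shift, $\delta_1=(0,-L,0)$ with $L=\log(49/15)\approx1.184$. Let the other two examples already match the teacher, and let $s_i\ge0$ be the extra log-odds on example $i$.

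If $x_1+x_2+x_3=0$, transfer requires $s_1=s_2-L=s_3$. Example 2 must pay $L$ although it has nothing to learn. Reversing the sign of $x_2$ changes the requirement to $s_1=-s_2-L=s_3$. The target is still representable, but it cannot be reached safely.

### 4.3 From linear students to networks

Universality of the linearization gives exact transfer in the network itself when the mismatch is small.

**Proposition 1 (Local transfer in a network).** *Let the logits be continuously differentiable in the parameters. Let $\mathcal V$ be spanned by the range of their Jacobian and the row shifts, and assume (3). As $\delta\to0$, the network achieves exact safe transfer with a parameter change $O(\|\delta\|)$ and a surcharge of at most $\sigma+o(\|\delta\|)$.*

The proof is in Appendix A.3.

## 5 How many features does transfer need, and at what price?

### 5.1 The exact feature requirement

We now consider linear heads, and call $X$ universal if its head is. Let class $k$ contain $n_k\ge1$ examples, and put $n_S=\sum_{k\in S}n_k$ for a set $S$ of classes. Define
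$$m_*=\min_{|S|\ge2}\frac{n_S}{2(|S|-1)}.$$

**Theorem 3 (Optimal dimension and exact probability).**

*(i) The smallest $D$ for which some $X\in\mathbb R^{N\times D}$ is universal is*
$$N-\Big\lfloor\min_{|S|\ge2}\frac{n_S-1}{|S|-1}\Big\rfloor.\tag{4}$$

*(ii) Let $X\in\mathbb R^{N\times D}$ have a density, with a law invariant under changing the sign of any row. Put $m=N-D\ge0$, and let $B_k\sim\mathrm{Bin}(n_k,\frac12)$ be independent. Then*
$$\mathbb P(X\text{ is universal})=1-2\,\mathbb P\Big(\sum_{k=1}^K(m-B_k)_+-m\in\{1,3,5,\dots\}\Big).\tag{5}$$
*For $u>0$, this probability is at least $1-2K^2e^{-2u^2/N}$ if $m\le m_*-u$, and at most $4e^{-2u^2/N}$ if $m\ge m_*+u$.*

**Protection halves the dimension that a random head can spare.** Without margin constraints, a generic head can match every conditional target exactly when $m\le2m_*$ (Appendix B.1). With them, the threshold is $m_*$. For three balanced classes, unprotected matching needs about $2N/3$ random features and safe matching needs about $3N/4$, in place of the $N$ required by full row rank. For many classes, (4) shows that no choice of features can save much. The theorem holds for all teachers and current logits simultaneously, including those trained on $X$.

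### 5.2 The price in high dimensions

**We next compute what a typical transfer costs.** Let $(y_i,f_i,\delta_i)$ be independent copies of a triple $(y,f,\delta)$ with finite second moments and $\pi_k=\mathbb P(y=k)>0$. The vector $f\in\mathbb R^d$ holds a fixed number $d\ge0$ of informative features, which may depend on the label, student and teacher in any way. The other $D-d$ features are independent standard Gaussians, independent of the triples. We fix $K$ and let
$$N\to\infty,\qquad (N-D)/N\to\mu\in(0,1).$$
We assume that the informative features alone cannot fit the teacher's comparison of any two classes:
$$\mathbb P\big(y\notin\{k,l\},\ \delta_k-\delta_l\ne a^\top f\big)>0\qquad\text{for all }k\ne l,\ a\in\mathbb R^d.\tag{6}$$

Let $\xi\sim N(0,1)$ be independent of the triple, and write $1_k=1\{y=k\}$. Define the convex program
$$\sigma_\infty(\mu)=\inf\Big\{\mathbb Es:\ \sqrt\mu\,\big\|\delta_k+s1_k-A_k^\top f-b\big\|_{L^2}\le\mathbb E[\xi s1_k]\ \text{ for all }k\Big\}.\tag{7}$$
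Here $A_k\in\mathbb R^d$, while $s\ge0$ and $b$ are square-integrable functions of $(y,f,\delta,\xi)$. An infeasible program has value $\infty$. Put
$$\mu_c=\sup\{\mu>0:\sigma_\infty(\mu)<\infty\},\qquad \mu_*=\min_{|S|\ge2}\frac{\sum_{k\in S}\pi_k}{2(|S|-1)}.$$

**Theorem 4 (Limiting price).** *Assume (6).*

*(i) For every $\mu\ne\mu_c$, the minimum price (2) converges in probability, in $[0,\infty]$, to*
$$\mathbb E\,D_\infty(q\Vert r)+\sigma_\infty(\mu).$$

*(ii) The critical point satisfies $\mu_*\le\mu_c\le2\mu_*$. If $f$ contains the class indicators, then $\mu_c=2\mu_*$.*

*(iii) If $d=0$, then $\mu_c=\mu_*$. For $\mu>\mu_*$, the probability that the teacher is transferable tends to zero.*

By part (iii), the obstruction in Theorem 3 affects every independent teacher satisfying (6), and not just a worst-case one. By part (ii), finitely many informative features can at most double the dimension that can be spared.

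**Symmetry reduces the price to two equations.** Let $\kappa$ be the maximum minus the mean of the $K-1$ numbers $(\delta_j)_{j\ne y}$. Let $v$ be their variance under uniform weights.

**Corollary 1 (Explicit price and divergence).** *Suppose also that $d=0$ and that the law of $(y,\delta)$ is invariant under permutations of the classes. Let $\lambda=(K-1)\mu<\frac12$. There exist $a,\beta>0$ such that*
$$\mathbb P\big(a(\xi-\beta)>\kappa\big)=\lambda,\qquad \mathbb E\max\{a(\xi-\beta),\kappa\}^2+K\,\mathbb Ev=\lambda a^2.\tag{8}$$
*For any such pair, $\sigma_\infty(\mu)=\mathbb E\,(a(\xi-\beta)-\kappa)_+>0$. As $\mu\uparrow\mu_*=1/(2(K-1))$,*
$$\sigma_\infty(\mu)\sim\frac2\pi\cdot\frac{\mathbb E\kappa}{1-\mu/\mu_*}.\tag{9}$$

The free-logit formula therefore understates the price by an unbounded factor within the regime where every teacher is transferable. Appendix C proves the theorem and the corollary.

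## 6 Conclusion

The separation between imitation and conditional learning extends to shared parameters exactly under condition (3). For linear heads, we found the optimal dimension, the exact probability that random features suffice, and the limiting price. The price formula assumes Gaussian noise features independent of the current student and teacher, and it leaves the single point $\mu=\mu_c$ open. For nonlinear networks, our guarantee is local.

**AI use statement.** An AI system derived these results and wrote this paper.

**Reproducibility statement.** The paper reports no experiments. Appendices A–C prove all results.

## A Proofs supporting the shared-parameter separation

### A.1 Proof of Theorem 1

Let $P,T$ have rows $p_i,t_i$. Every matrix $U$ with zero row sums, including every element of $\mathcal V^\perp$, satisfies
$$\langle U,\Delta\rangle=-\sum_{i,\,j\ne y_i}U_{ij}\Delta M_{ij}.\tag{A.1}$$
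Since $\log p_i'-\log p_i$ equals $\Delta_i$ up to a constant,
$$L_T(\Delta)-L_T(0)=\sum_i\mathrm{KL}(p_i\Vert p'_i)+\langle P-T,\Delta\rangle.$$
This is the identity of Yuan and Tao, summed over examples. Subtracting $\langle W,\Delta\rangle=0$ and applying (A.1) gives (1), and hence sufficiency.

Conversely, suppose imitation is blocked. The gradient of $L_T$ at zero is $P-T$, so $\langle P-T,\Delta\rangle\ge0$ on the safe cone. By Farkas' lemma, there are $\Lambda_{ij}\ge0$, for $j\ne y_i$, with $\langle P-T,\Delta\rangle=\sum\Lambda_{ij}\Delta M_{ij}$ on $\mathcal V$. Complete $\Lambda$ to a matrix with zero row sums. By (A.1), $W=P-T+\Lambda$ lies in $\mathcal V^\perp$, and it satisfies the required inequalities.

Finally, a nonzero $W\in\mathcal V^\perp$ has a nonzero off-label entry, which we may take to be positive. For small $\varepsilon>0$, the teacher $T=P-\varepsilon W$ is positive and blocks imitation, yet $t_{ij}<p_{ij}$ at that entry. ∎

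### A.2 Proof of Theorem 2

**The price.** A displacement matches all conditional targets exactly when
$$\Delta=\delta+\operatorname{diag}(s)Y+b\mathbf 1^\top\qquad\text{for some }s,b\in\mathbb R^N.$$
On example $i$, it raises the log-odds by $D_\infty(q_i\Vert r_i)+s_i$, and its smallest margin change is $s_i$. The least surcharge is therefore
$$\min\Big\{\tfrac1N\mathbf 1^\top s:\ s\ge0,\ \ \langle W,\delta\rangle+\varphi(W)^\top s=0\ \text{ for all }W\in\mathcal V^\perp\Big\}.\tag{A.2}$$
Its dual is the program in (2), which is feasible at $W=0$. Linear programming duality gives equality, including the value $\infty$, and attainment when the value is finite.

**The path.** Take an optimal $\Delta$ and follow $u\Delta$ for $u\in[0,1]$. Margins are affine and nondecreasing in $u$. If $r_i\ne q_i$, the conditional KL of example $i$ is convex in $u$, positive for $u<1$, and zero at $u=1$. It is thus strictly decreasing.

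**Universality.** Under (3), the dual polyhedron has a trivial recession cone. It is then bounded, so $\sigma<\infty$ for every teacher.

If (3) fails at $W$, then $W$ has a negative entry $W_{ij}$, and necessarily $j\ne y_i$. Form $q_i$ by multiplying $r_{ij}$ by $e^{-\varepsilon}$ and renormalizing. Leave the other conditional distributions unchanged. Since $K\ge3$, the row $\delta_i$ equals $-\varepsilon e_j$ up to a shift. Hence $\langle W,\delta\rangle>0$, and scaling $W$ gives $\sigma=\infty$. Give the teacher half the student's correct-class probability on each example. For small $\varepsilon$, it then exceeds the student on every incorrect class.

**The two infima.** If $\operatorname{diag}(c)Y\in\mathcal V$ with $c>0$, adding a large multiple of it makes any displacement safe without changing $L_{\rm cond}$.

For the converse, choose $\Delta\in\mathcal V$ that changes every conditional distribution. This is possible because finitely many proper subspaces cannot cover $\mathcal V$. The teachers with logits $Z\pm\Delta$ have unconstrained infimum zero, and hence safe infimum zero. The safe cone is polyhedral, so its linear image in the space of off-label logits modulo shifts is closed. Both safe infima are therefore attained.

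Thus $\pm\Delta+\operatorname{diag}(c^\pm)Y$ are safe for some $c^\pm$. Their sum gives $\operatorname{diag}(c^++c^-)Y\in\mathcal V$. Safety gives
$$c_i^++c_i^-\ge\max_{j\ne y_i}\Delta M_{ij}-\min_{j\ne y_i}\Delta M_{ij}>0.\qquad∎$$

**An equivalent criterion.** Let $\mathcal C=\{c:\operatorname{diag}(c)Y\in\mathcal V\}=(\operatorname{im}\varphi)^\perp$. Stiemke's lemma states that a subspace contains no nonzero nonnegative vector exactly when its orthogonal complement contains a positive vector. Consequently,
$$\text{(3) holds}\iff\varphi\text{ is injective and }\mathcal C\text{ contains some }c>0.\tag{A.3}$$

### A.3 Proof of Proposition 1

Let $\theta_0$ be the current parameters, and define
$$\Psi(\theta,s,b)=Z(\theta)-Z(\theta_0)-\operatorname{diag}(s)Y-b\mathbf 1^\top.$$
Its derivative at $(\theta_0,0,0)$ is onto, because the orthogonal complement of its range is $\ker\varphi=\{0\}$. By the inverse function theorem, for small $\delta$, every nearby point $\zeta$ is within $C\|\Psi(\zeta)-\delta\|$ of a solution of $\Psi=\delta$.

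Let $s^*$ solve (A.2). The dual polyhedron is bounded, so $\|s^*\|=O(\|\delta\|)$. Take $c>0$ from (A.3), fix $\varepsilon\in(0,1)$, and put $s=s^*+\varepsilon\|\delta\|c$. The linearized equation has a solution with this $s$ at distance $O(\|\delta\|)$ from the base point. Its nonlinear residual is $o(\|\delta\|)$, so a correction of size $o(\|\delta\|)$ solves $\Psi=\delta$. For small $\delta$, the correction keeps $s\ge0$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

## B Proofs supporting the feature threshold

### B.1 A generic dimension formula

Let $m=\dim\ker X^\top$. An element of $\mathcal V^\perp$ consists of $K$ columns in $\ker X^\top$ that sum to zero, so $\dim\mathcal V^\perp=(K-1)m$. For $I\subseteq[N]$, let $I_k$ be its examples of class $k$, and define
$$h(I)=\dim\{W\in\mathcal V^\perp:\varphi(W)_i=0\text{ for all }i\in I\}.$$
For Lebesgue-almost every $X$ with $D\le N$, we have $m=N-D$ and
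$$h(I)=\Big(\sum_k(m-|I_k|)_+-m\Big)_+\qquad\text{for all }I.\tag{B.1}$$

To prove this, let $U_k$ consist of the vectors in $\ker X^\top$ that vanish on $I_k$. Then $h(I)=\sum_k\dim U_k-\dim\sum_kU_k$. It suffices to treat Gaussian $X$, whose law has the same null sets as Lebesgue measure. In that case, $\ker X^\top$ is distributed as the row space of a standard Gaussian $m\times N$ matrix $G$. In these coordinates, $U_k$ is the orthogonal complement of the columns of $G$ indexed by $I_k$. The sets $I_k$ are disjoint, so the $U_k$ are independent uniform subspaces of dimensions $(m-|I_k|)_+$. Their sum almost surely has dimension $\min(m,\sum_k\dim U_k)$, which gives (B.1).

Dropping $s\ge0$ in (A.2) shows that unprotected matching of every teacher is equivalent to $h([N])=0$. By (B.1), for generic $X$ this means $m\le2m_*$.

We use two more facts. First, since $\mathcal C=(\operatorname{im}\varphi)^\perp$, its vectors supported on $I$ form a space of dimension
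$$|I|-(K-1)m+h(I).\tag{B.2}$$
Second, changing the sign of row $i$ of $X$ preserves $h$ and changes the sign of coordinate $i$ in $\mathcal C$.

### B.2 Proof of Theorem 3(i)

Let $X$ be universal with $m\ge1$, and let $|S|\ge2$. The elements of $\mathcal V^\perp$ whose columns outside $S$ vanish form a space of dimension $(|S|-1)m$. The map $\varphi$ sends it into a coordinate subspace of dimension $n_S$. If $n_S\le(|S|-1)m$, this restriction either has a kernel or is onto. Both cases contradict (3). Hence $m\le(n_S-1)/(|S|-1)$, which also holds if $m=0$. Since $D\ge N-m$, the lower bound follows.

Conversely, let $m$ be the floor in (4), and take a generic $X$ with $D=N-m$. Every nonempty $S$ satisfies $|S|m-n_S\le m-1$, so $\sum_k(m-n_k)_+\le m-1$. By (B.1), $h(I)=0$ whenever $|I|\ge N-1$. Thus $\varphi$ is injective, and by (B.2) no coordinate vanishes identically on $\mathcal C$. Choose $c\in\mathcal C$ with no zero coordinate, and reverse the rows of $X$ where $c_i<0$. The resulting matrix satisfies (A.3). ∎

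### B.3 Proof of Theorem 3(ii)

Put $H=\sum_k(m-B_k)_+$. The right side of (5) equals $\mathbb E(-1)^{(H-m)_+}$.

We use the formula of Winder (1966) and Zaslavsky (1975). For linear functionals $\ell_1,\dots,\ell_N$ on a finite-dimensional real space, the number of sign patterns in $\{+,-\}^N$ that they attain is
$$\sum_{J\subseteq[N]}(-1)^{|J|-\operatorname{rank}(\ell_j:\,j\in J)}.$$
If a functional is zero, both the count and the sum vanish.

Suppose first that the generic value of $h([N])$ is zero. Apply the formula to the coordinate functionals on $\mathcal C$. By (B.2), those in $J=[N]\setminus I$ have rank $|J|-h(I)$. So $\mathcal C$ meets exactly $\sum_I(-1)^{h(I)}$ open orthants. By (A.3), this is the number of row sign changes that make $X$ universal. All $2^N$ changes preserve the law of $X$. Dividing by $2^N$ and using (B.1) gives (5).

If that generic value is positive, $X$ is almost surely not universal. In this case $H>m$ always, and some class has $n_k<m$. The term $m-B_k$ then has uniform parity, so the right side of (5) is also zero.

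**Below the threshold.** Put $x=e^{-2u^2/N}$ and let $m\le m_*-u$. If $H>m$, some $S$ with $|S|\ge2$ has $\sum_{k\in S}B_k<(|S|-1)m$. This is a deviation of at least $(|S|-1)u$ from the mean. Hoeffding's inequality bounds its probability by $x^{|S|-1}$. If $Kx\le1$, then
$$\mathbb P(H>m)\le\sum_{j\ge2}\binom Kjx^{j-1}\le K^2x,$$
and (5) gives the bound. If $Kx>1$, the bound is trivial.

**Above the threshold.** Let $m\ge m_*+u$, let $S$ attain $m_*$, and let $k$ be its smallest class. Independence and $\mathbb E(-1)^{B_k}=0$ give $|\mathbb E(-1)^H|\le2\mathbb P(B_k>m)$. Hence
$$\mathbb E(-1)^{(H-m)_+}\le2\mathbb P(B_k>m)+2\mathbb P(H<m).$$
We have $n_k/2\le m_*$, and $H<m$ implies $\sum_{l\in S}B_l>(|S|-1)m\ge n_S/2+u$. Each of the two probabilities is therefore at most $x$. ∎

## C Proofs supporting the limiting price

The first term of (2) converges by the law of large numbers, so we study $\sigma$. After deleting redundant coordinates of $f$, we may assume that $\mathbb Eff^\top$ is nonsingular. Write
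$$R_k=\delta_k+s1_k-A_k^\top f-b.$$
By (6), at most one $R_k$ can vanish almost surely. On $\mathbb R^N$, we use $\langle\cdot,\cdot\rangle_N=\langle\cdot,\cdot\rangle/N$ and its norm $\|\cdot\|_N$.

### C.1 From transfer to intersecting balls

Let $F$ have rows $f_i^\top$. For $s\in\mathbb R^N$, let $s^k$ agree with $s$ on class $k$ and vanish elsewhere. For $\vartheta=(s,A_1,\dots,A_K)$, put
$$u_k=\delta_{\cdot k}+s^k-FA_k\in\mathbb R^N.$$
The span of the noise features is distributed as $\ker G$, where $G$ is a standard Gaussian $m\times N$ matrix and $m/N\to\mu$. So $\sigma$ is distributed as the least value of $\mathbf 1^\top s/N$ over $\vartheta$ with $s\ge0$ and
$$Gu_1=\dots=Gu_K.\tag{C.1}$$

Let $\mathcal H$ be spanned by the restrictions of the columns of $\delta$ and $F$ to the individual classes. Its dimension is at most $K(K+d)$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Then $(I-\Pi)u_k=(I-\Pi)s^k=:s_\perp^k$ is supported on class $k$.

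Take independent standard Gaussian vectors $\gamma_k\in\mathbb R^m$ and $\xi\in\mathbb R^N$, and define
$$g_k=G\Pi u_k+\|s_\perp^k\|\gamma_k,\qquad \varrho_k=\langle\xi,s^k_\perp\rangle,\qquad \mathcal A(\vartheta,w)=\sum_k\big(\langle w_k,g_k\rangle-\varrho_k\|w_k\|\big).$$
Here $w=(w_1,\dots,w_K)$ ranges over the unit vectors of $(\mathbb R^m)^K$ with $\sum_kw_k=0$.

**Lemma 1.** *For every compact set $\Theta$,*
$$\mathbb P(\text{(C.1) has a solution in }\Theta)\le2^K\,\mathbb P\big(\min_\Theta\max_w\mathcal A\le0\big).$$
*If $\Theta$ is also convex, then*
$$\mathbb P(\text{(C.1) has no solution in }\Theta)\le2^K\,\mathbb P\big(\min_\Theta\max_w\mathcal A>0\big).$$

*Proof.* We use the following form of the inequality of Gordon (1985). Suppose two finite centered Gaussian arrays $U,U'$ have equal covariances within each row, and that covariances between different rows are at least as large for $U$. Then, for any constants $c_{ij}$, $\min_i\max_j(U_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(U'_{ij}+c_{ij})$. Finite nets extend this to continuous processes on compact sets.

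Condition on the data and on $G\Pi$, which is independent of $G(I-\Pi)$. With further independent standard Gaussians $\zeta_k$, set
$$U=\sum_k\big(\langle w_k,Gs_\perp^k\rangle+\zeta_k\|w_k\|\|s_\perp^k\|\big),\qquad U'=\sum_k\big(\|s_\perp^k\|\langle w_k,\gamma_k\rangle-\varrho_k\|w_k\|\big).$$
The class supports are disjoint. At indices $(\vartheta,w)$ and $(\tilde\vartheta,\tilde w)$, the covariance of $U$ therefore exceeds that of $U'$ by
$$\sum_k\big(\|s^k_\perp\|\|\tilde s^k_\perp\|-\langle s^k_\perp,\tilde s^k_\perp\rangle\big)\big(\|w_k\|\|\tilde w_k\|-\langle w_k,\tilde w_k\rangle\big)\ge0.$$
This vanishes if $\vartheta=\tilde\vartheta$ or $w=\tilde w$. Take $c=\sum_k\langle w_k,G\Pi u_k\rangle$, so that $U'+c=\mathcal A$.

If (C.1) has a solution and all $\zeta_k\le0$, then $\min_\Theta\max_w(U+c)\le0$. The sign event is independent of solvability and has probability $2^{-K}$. This gives the first bound.

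If $\Theta$ is convex and there is no solution, strict separation gives a $w$ with $\min_\Theta\sum_k\langle w_k,Gu_k\rangle>0$. If also all $\zeta_k\ge0$, then $\max_w\min_\Theta(U+c)>0$. Apply Gordon's inequality to $-U$ and $-U'$, with $w$ indexing the rows. The second bound follows from $\max_w\min_\Theta\mathcal A\le\min_\Theta\max_w\mathcal A$. ∎

**Lemma 2.** *There are random $\varepsilon_N\to0$ in probability such that the following hold for all $\vartheta$ simultaneously. If $\max_w\mathcal A\le0$, then some $b\in\mathbb R^N$ satisfies*
$$(\sqrt\mu-\varepsilon_N)\|u_k-b\|_N\le(\langle\xi,s^k\rangle_N)_++\varepsilon_N\|s^k\|_N\quad\text{for all }k.\tag{C.2}$$
*Conversely, $\max_w\mathcal A<0$ if some $b$ satisfies*
$$(\sqrt\mu+\varepsilon_N)\|u_k-b\|_N<\langle\xi,s^k\rangle_N-\varepsilon_N\|s^k\|_N\quad\text{for all }k.\tag{C.3}$$

*Proof.* The vectors $(\Pi u_k,\|s^k_\perp\|e_k)\in\mathcal H\oplus\mathbb R^K$ have the same Gram matrix as the $u_k$. The $g_k$ are their images under the standard Gaussian map $(x,c)\mapsto Gx+\sum_kc_k\gamma_k$. Its domain has bounded dimension, so all its singular values are $\sqrt m\,(1+o_{\mathbb P}(1))$. Thus, uniformly in $\vartheta$ and $c\in\mathbb R^K$,
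$$\Big\|\sum_kc_kg_k\Big\|=\sqrt m\,(1+o_{\mathbb P}(1))\Big\|\sum_kc_ku_k\Big\|.\tag{C.4}$$
Also $|\varrho_k/N-\langle\xi,s^k\rangle_N|\le\|\Pi\xi\|_N\|s^k\|_N$, and $\|\Pi\xi\|_N\to0$ in probability.

Suppose $\max_w\mathcal A\le0$. Then the closed balls with centers $g_k$ and radii $(\varrho_k)_+$ have a common point. Otherwise, separating their product from the diagonal would give a $w$ with $\mathcal A>0$. By orthogonal projection, the common point may be taken of the form $\sum_lc_lg_l$. By (C.4), $b=\sum_lc_lu_l$ satisfies (C.2).

Given (C.3), project $b$ onto the span of the $u_l$, obtaining $\sum_lc_lu_l$. By (C.4), $g=\sum_lc_lg_l$ satisfies $\|g_k-g\|<\varrho_k$ for all $k$. Hence $\mathcal A=\sum_k(\langle w_k,g_k-g\rangle-\varrho_k\|w_k\|)<0$ for every $w$. ∎

### C.2 Proof of Theorem 4(i)

**Upper bound.** Let $\mu<\mu_c$, and take a point feasible for (7) at some $\mu'>\mu$. At $\mu$, its $k$th constraint is strict unless $R_k=0$, which happens for at most one $k$. In that case, add $\varepsilon\xi_+1_k$ to both $s$ and $b$. This keeps $R_k=0$ and increases $\mathbb E[\xi s1_k]$, while the other constraints stay strict for small $\varepsilon$. So (7) has a strictly feasible point.

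By convexity, for any $B>\sigma_\infty(\mu)$ there is a strictly feasible $(s,A,b)$ with $\mathbb Es<B$. Evaluate $s$ and $b$ at $(y_i,f_i,\delta_i,\xi_i)$. By the law of large numbers, (C.3) and $\mathbf 1^\top s\le BN$ hold with probability tending to one. Apply the second bound of Lemma 1 to $\Theta=\{s\ge0:\mathbf 1^\top s\le BN\}\times\{A\}$. This gives $\mathbb P(\sigma>B)\to0$.

**Lower bound.** Fix any $\mu$ and a finite $B$ with $0\le B<\sigma_\infty(\mu)$. Let $E_N$ be the event that (C.2) holds for some $(s,A,b)$ with $s\ge0$ and $\mathbf 1^\top s\le BN$. Exhausting by compact sets in Lemma 1 gives $\mathbb P(\sigma\le B)\le2^K\mathbb P(E_N)$.

Suppose $\mathbb P(E_N)$ stays bounded away from zero along a subsequence. Refine it so that $\varepsilon_N\to0$ almost surely. Realize the $(y_i,f_i,\delta_i,\xi_i)$ as one infinite independent sequence. With positive probability, $E_N$ occurs infinitely often and the strong laws used below all hold. Fix such an outcome, with witnesses $(s,A,b)$ for these $N$.

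*The witnesses are bounded.* Absorbing $FA_1$ into $b$, assume $A_1=0$. Put $R=\max_k\|u_k-b\|_N$. We have
$$FA_k=\delta_{\cdot k}-\delta_{\cdot1}+s^k-s^1-(u_k-u_1).\tag{C.5}$$
The mean absolute entry of $FA_k$ is therefore at most $C+B+2R$, where $C$ denotes constants independent of $N$. On the unit sphere, $N^{-1}\sum_i|a^\top f_i|$ converges uniformly to $\mathbb E|a^\top f|$, which is bounded away from zero. Hence $\|A_k\|\le C(1+R)$, and (C.5) gives $\|s\|_N\le C(1+R)$. For every $L>0$, (C.2) now yields
$$(\sqrt\mu-\varepsilon_N)R\le LB+C\big(\|\xi\,1\{|\xi|>L\}\|_N+\varepsilon_N\big)(1+R).$$
Taking $L$ large bounds $R$. Thus $A$, $\|s\|_N$ and $\|b\|_N$ are bounded.

*The limit is feasible.* The empirical laws of $(y_i,f_i,\delta_i,\xi_i,s_i,b_i)$ are tight. Pass to a weak limit along which $A$ converges. The first four coordinates have the law used in (7). Lower semicontinuity gives $s,b\in L^2$, $\mathbb Es\le B$, and $\|R_k\|_{L^2}\le\liminf\|u_k-b\|_N$. By Hölder's inequality, the products $\xi_is_i$ have bounded empirical moments of order $4/3$. They are thus uniformly integrable, and $\langle\xi,s^k\rangle_N\to\mathbb E[\xi s1_k]$. We obtain
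$$\sqrt\mu\,\|R_k\|_{L^2}\le|\mathbb E[\xi s1_k]|\qquad\text{for all }k.$$
Replace $\xi$ by $-\xi$ on each class where the expectation is negative. This preserves the law of $(y,f,\delta,\xi)$. Then replace $s,b$ by their conditional expectations given these four variables. By Jensen's inequality, the result is feasible for (7) with cost at most $B$, a contradiction.

Hence $\mathbb P(\sigma\le B)\to0$. This also proves convergence to $\infty$ when $\mu>\mu_c$. ∎

### C.3 Proof of Theorem 4(ii) and (iii)

**Lemma 3.** *Let $\mu,\nu_1,\dots,\nu_K>0$, and consider the inequalities*
$$\mu\Big[(\alpha_k-\beta_k)^2+\sum_{l\ne k}\beta_l^2\Big]\le\nu_k\alpha_k^2\qquad(k=1,\dots,K).\tag{C.6}$$
*Put $\mu(\nu)=\min_{|S|\ge2}\sum_{k\in S}\nu_k/(|S|-1)$. If $\mu<\mu(\nu)$, all the inequalities hold strictly for some $\alpha,\beta>0$. If $\mu>\mu(\nu)$, every real solution has $\alpha_k=0$ for at least two indices.*

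*Proof.* The sum $\sum_k(1-\nu_k/\mu)_+$ is below one in the first case and above one in the second. In the first case, choose $\beta_k>0$ with $\beta_k^2>1-\nu_k/\mu$ and $\sum_k\beta_k^2=1$, and set $\alpha_k=1/\beta_k$. The bracket equals $\alpha_k^2(1-\beta_k^2)<\alpha_k^2\nu_k/\mu$.

In the second case, at least two indices have $\nu_k<\mu$. For each of them, (C.6) gives
$$\mu\|\beta\|^2\le2\mu\alpha_k\beta_k-(\mu-\nu_k)\alpha_k^2\le\frac{\mu^2\beta_k^2}{\mu-\nu_k}.$$
Thus $(1-\nu_k/\mu)\|\beta\|^2\le\beta_k^2$. Summing over these indices forces $\beta=0$. The first inequality then gives $\alpha_k=0$. ∎

The vectors $(\pi_k/2)_k$ and $(\pi_k)_k$ have $\mu(\nu)=\mu_*$ and $\mu(\nu)=2\mu_*$, respectively.

**The bound $\mu_c\ge\mu_*$.** Let $\mu<\mu_*$ and $\nu_k=\pi_k/2$. The functions $\psi_k=\xi_+1_k/\sqrt{\nu_k}$ are orthonormal, and $\mathbb E\xi\psi_k=\sqrt{\nu_k}$. Take $\alpha,\beta$ from Lemma 3, and set $s=\sum_k\alpha_k\psi_k$, $b=\sum_k\beta_k\psi_k$ and $A=0$. With $\delta$ omitted, the constraints of (7) are exactly (C.6), so they hold strictly. Multiplying $s,b$ by a large constant absorbs $\delta$.

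**Class indicators.** If $f$ contains them, build the $\psi_k$ by normalizing $\max(\xi,-L)1_k$ instead. Then $\nu_k:=(\mathbb E\xi\psi_k)^2\to\pi_k$ as $L\to\infty$. The same construction satisfies the constraints for any $\mu<2\mu_*$, with $s$ bounded below. Adding a constant makes $s$ nonnegative. This constant is absorbed by $A_k^\top f$ and does not change $\mathbb E[\xi s1_k]$. Hence $\mu_c\ge2\mu_*$.

**The bound $\mu_c\le2\mu_*$.** The functions $\psi_k=\xi1_k/\sqrt{\pi_k}$ are orthonormal, and orthogonal to all coordinates of $\delta$ and $f$. For a feasible point, put $\alpha_k=\mathbb Es\psi_k$ and $\beta_k=\mathbb Eb\psi_k$. Bessel's inequality for $R_k$ gives (C.6) with $\nu_k=\pi_k$. If $\mu>2\mu_*$, two of the $\alpha_k$ vanish. The corresponding constraints force two residuals to vanish, contradicting (6).

**No informative features.** Let $d=0$ and $\mu>\mu_*$. Choose $\nu_k>\pi_k/2$ with $\mu>\mu(\nu)$. We claim that, under any law of $(y,\delta,s,b)$ with finite second moments and $s\ge0$, the inequalities
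$$\mu\|R_k\|^2\le\nu_k\|s1_k\|^2\quad\text{for all }k\tag{C.7}$$
force $\delta_k=\delta_l$ almost surely for some $k\ne l$.

Put $\alpha_k=\|s1_k\|$ and $\beta_k=(\alpha_k-\|R_k1_k\|)_+$. Then $\|R_k1_k\|\ge\alpha_k-\beta_k\ge0$. On class $k$, the entry $\delta_k$ is the largest in its row, so $R_k-R_l\ge s\ge0$ for $l\neq k$. This gives $\|R_l1_k\|\ge\beta_k$. Summing squares over classes shows that (C.7) implies (C.6). By Lemma 3, two classes have $s1_k=0$. For both, (C.7) gives $R_k=0$ and so $\delta_k=b$. This proves the claim.

Every feasible point of (7) satisfies (C.7), because $\mathbb E[\xi s1_k]\le\sqrt{\pi_k/2}\,\|s1_k\|$. By (6), no such point exists. Hence $\mu_c=\mu_*$.

In the sample, $(\langle\xi,s^k\rangle_N)_+\le\|\xi_+1_k\|_N\|s^k\|_N$ and $\|\xi_+1_k\|_N^2\to\pi_k/2$. With probability tending to one, every solution of (C.2) with $s\ge0$ therefore satisfies (C.7) under the empirical law. Two columns of $\delta$ would then coincide, an event whose probability tends to zero by (6). Apply Lemma 1 to compact sets exhausting $\{s\ge0\}$. This gives $\mathbb P(\sigma<\infty)\to0$. ∎

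### C.4 Proof of Corollary 1

Program (7) is convex and invariant under permutations of the classes. By averaging, we may take $s,b$ invariant, and the $K$ constraints then coincide. The best $b$ is the mean over $k$ of $\delta_k+s1_k$, for which
$$\sum_kR_k^2=(K-1)\big(v+(s+\kappa)^2/K\big).$$
So (7) becomes the minimization of $\mathbb Es$ over $s\ge0$ subject to
$$\sqrt{\lambda\big(\mathbb E(s+\kappa)^2+K\mathbb Ev\big)}\le\mathbb E\xi s.\tag{C.8}$$
By (6), $\mathbb Ev>0$ and $\mathbb E\kappa>0$.

**Existence.** For each $a>0$, the first equation in (8) has a unique real solution $\beta(a)$, continuous in $a$. Divide the second equation by $a^2$. Its left side tends to infinity as $a\to0$. As $a\to\infty$, $\beta(a)$ tends to the number $\beta_0>0$ with $\mathbb P(\xi>\beta_0)=\lambda$, and the left side tends to
$$\mathbb E(\xi-\beta_0)_+^2=\lambda-\beta_0\,\mathbb E(\xi-\beta_0)_+<\lambda.$$
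Hence (8) has a solution with $a>0$.

**Optimality.** Given such a solution, put $\omega=\max\{a(\xi-\beta),\kappa\}$ and $s^*=\omega-\kappa$. Gaussian integration by parts gives $\mathbb E\xi s^*=a\lambda$, so $s^*$ satisfies (C.8) with equality. For any feasible $s$, Cauchy–Schwarz, (8) and (C.8) give
$$\mathbb E[\omega(s+\kappa)]+K\mathbb Ev\le a\,\mathbb E\xi s.$$
Also $\omega s\ge a(\xi-\beta)s$. Therefore
$$a\beta\,\mathbb Es\ge\mathbb E[\omega\kappa]+K\mathbb Ev>0,\tag{C.9}$$
and the first inequality is an equality at $s=s^*$. This proves both $\beta>0$ and the optimality of $s^*$.

**Divergence.** Let $\Phi$ be the standard normal distribution function. The first equation in (8) reads
$$\tfrac12-\lambda=\mathbb E\big[\Phi(\beta+\kappa/a)-\tfrac12\big].\tag{C.10}$$
As $\lambda\uparrow\frac12$, it forces $\beta\to0$ and $a\to\infty$. Hence $\mathbb Es^*/a\to1/\sqrt{2\pi}$ and $\mathbb E[\omega\kappa]/a\to\mathbb E\kappa/\sqrt{2\pi}$. Equality in (C.9) then gives $a\beta\to\mathbb E\kappa$. Dominated convergence in (C.10) gives $a(\frac12-\lambda)\to2\mathbb E\kappa/\sqrt{2\pi}$. Consequently,
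$$\sigma_\infty(\mu)=\mathbb Es^*\sim\frac{\mathbb E\kappa}{\pi(\frac12-\lambda)},$$
which is (9), since $\frac12-\lambda=\frac12(1-\mu/\mu_*)$. ∎
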